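# The Likelihood Ratio of Sample Eigenvalues for Gaussian Data with a General Noise Spectrum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The largest eigenvalue of a high-dimensional covariance matrix can be estimated by noise reduction when it dominates the remaining eigenvalues. In this paper, we determine what the sample eigenvalues reveal when it does not. The data are Gaussian, the sample size tends to infinity, and the dimension may be far larger than the sample size. We find an exact representation of the score in a dual space by divided differences. For every noise spectrum, we show that values of the largest eigenvalue that are fixed fractions, less than one, of the phase transition threshold give contiguous distributions. Under a regularity condition on the limiting noise spectrum, we obtain the asymptotic distribution of the likelihood ratio for bounded subcritical changes of the spectrum. Its logarithm is asymptotically a linear spectral statistic, so such statistics attain the power envelope of all eigenvalue-based tests. This extends the known theory for white noise to non-white noise.

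**Keywords:** Contiguity, Divided difference, Dual space, HDLSS, Linear spectral statistic, Power envelope.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, each sample eigenvalue is contaminated by the accumulated effect of many small population eigenvalues. Yata and Aoshima (2012) proposed the noise-reduction (NR) methodology to remove this effect. Ishii, Yata and Aoshima (2014) split the dual sample covariance matrix into the part due to the largest eigenvalue $\lambda_1$ and the part due to the others. They obtained a chi-square limit for the NR estimator when $\sum_{j\ge2}\lambda_j^2/\lambda_1^2\to0$, a condition that makes the noise nearly scalar in the dual space. We ask what any method can learn about $\lambda_1$ when the fluctuation of the noise is as large as $\lambda_1$ itself.

For white noise, the answer is known. Baik, Ben Arous and Péché (2005) and Baik and Silverstein (2006) found a threshold below which a spike produces no outlying sample eigenvalue. Onatski, Moreira and Hallin (2013, 2014) obtained the likelihood ratio below this threshold, and hence the power envelope. See also Perry et al. (2018), Johnstone and Onatski (2020) and Banerjee and Ma (2022). These studies start from a null distribution with an explicit density.

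For non-white noise, Bai and Yao (2012) located the threshold for outliers. Dobriban (2017) found the best test among linear spectral statistics, by using the central limit theorem of Bai and Silverstein (2004). To our knowledge, it has remained open whether some other function of the sample eigenvalues does better. The obstacle is that their density involves a full-rank integral over the orthogonal group. We settle this question under a regularity condition, without evaluating the integral.

Suppose we have $n\ge3$ independent observations from $N_p(\mu,\Sigma)$. Let $\lambda_1,\dots,\lambda_p\ge0$ be the eigenvalues of $\Sigma$. The mean and the eigenvectors are unknown. Put $m=n-1$. Let $S$ be the sample covariance matrix and $S_D$ its $n\times n$ dual. On the orthogonal complement of $(1,\dots,1)^T$, the matrix $mS_D$ is represented by

$$W=\sum_{j=1}^p\lambda_jz_jz_j^T,\qquad z_1,\dots,z_p\ \text{i.i.d. as }N_m(0,I_m).$$

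Let $\hat\lambda_1,\dots,\hat\lambda_m$ be the eigenvalues of $W/m$, and let $P_\lambda$ be their distribution. Since $W$ is orthogonally invariant, observing $W$ is equivalent to observing these eigenvalues. All limits are taken as $n\to\infty$, with $p$ and $\lambda$ depending on $n$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $C$ for constants independent of $n$.

In Section 2, we give representations of the score in the dual space. In Section 3, we prove contiguity and derive the asymptotic distribution of the likelihood ratio. In Section 4, we give examples. Proofs are in the Appendix.

## 2. Representations of the Score in a Dual Space

### 2.1 When n is Fixed

Let $Y_j=z_jz_j^T-I_m$. Throughout this section, indices refer to positive eigenvalues. For a nonempty set $A=\{j_1,\dots,j_k\}$ of distinct indices, define

$$M_A=E\left\{\frac{\mathrm{tr}(Y_{j_1}\cdots Y_{j_k})}{\lambda_{j_1}\cdots\lambda_{j_k}}\ \Big|\ W\right\}.$$

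The score of $\lambda_j^{1/2}z_j$ for $\lambda_j$ is $\mathrm{tr}(Y_j)/(2\lambda_j)$. Hence the score of $W$ for $\lambda_j$ is $M_j/2$. We have the following exact result.

**Theorem 2.1.** *The variable $M_A$ does not depend on the order of the indices. For distinct $j,l\notin A$, where $A$ may be empty,*

$$M_{A\cup\{j\}}-M_{A\cup\{l\}}=(\lambda_j-\lambda_l)M_{A\cup\{j,l\}}.\tag{2.1}$$

Thus the $M_A$ are the divided differences of the score, regarded as a function of the population eigenvalue. To control their size, put

$$\nu_n=\frac1m\sum_j\lambda_j^2\delta_{\lambda_j},\qquad C_k(a)=\frac1{m^k}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}a_{j_1\dots j_k}\,\lambda_{j_1}\cdots\lambda_{j_k}\,\mathrm{tr}(Y_{j_1}\cdots Y_{j_k}).$$

Here $a$ is a real array. A function of $k$ variables is identified with the array $a(\lambda_{j_1},\dots,\lambda_{j_k})$. Related cycle statistics were used by Kong and Valiant (2017) and Banerjee and Ma (2022).

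**Lemma 2.1.** *Cycle statistics of different lengths are uncorrelated, and*

$$\|C_k(a)\|_2^2\le2k\,e^{k^2/m}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}a_{j_1\dots j_k}^2\prod_{r=1}^k\frac{\lambda_{j_r}^2}m.$$

### 2.2 When n Tends to Infinity

The matrix $\Sigma$ may be rescaled for each $n$. We consider the following condition.

**(A-i)** All $\lambda_j$ lie in a fixed bounded interval, and $\nu_n$ converges weakly to a finite nonzero measure $\nu$.

Note that (A-i) puts no upper bound on $p$. A very large number of small eigenvalues, as in HDLSS data, appears as an atom of $\nu$ at zero. For $\theta\in\mathbb C$, define

$$q(\theta)=\int\frac{\nu(dx)}{|\theta-x|^2}\in(0,\infty],\qquad D=\{\theta:q(\theta)>1\}.$$

The set $D$ is open because $q$ is lower semicontinuous. Outside the support of $\nu$, a real $\theta$ with $q(\theta)>1$ is subcritical in the sense of Bai and Yao (2012).

For real $\theta\in D$, choose $\eta>0$ such that $q_\eta=q(\theta+i\eta)>1$. Put

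$$w(x)=\frac1{q_\eta\{(\theta-x)^2+\eta^2\}},\qquad a_k^\theta(x_1,\dots,x_k)=\prod_{r<k}(\theta-x_r)\prod_{r\le k}w(x_r).$$

Then

$$\int w\,d\nu=1,\qquad\int(\theta-x)^2w^2d\nu\le q_\eta^{-1},\qquad\int(a_k^\theta)^2d\nu^k\le\eta^{-2}q_\eta^{-k}.\tag{2.2}$$

Newton's interpolation formula, with nodes drawn at random from the population eigenvalues, gives the following result.

**Theorem 2.2.** *Assume (A-i). Let $j=j(n)$ satisfy $\lambda_j\to\theta\in D$ and $\lambda_j\ge\exp(-m^{1/3})$. Then*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\Big\|M_j-\sum_{k=1}^RE\{C_k(a_k^\theta)\mid W\}\Big\|_2=0.$$

Next, we consider linear spectral statistics. For a real polynomial $f$, put

$$L(f)=\sum_{i=1}^mf\big(\hat\lambda_i-\mathrm{tr}(\Sigma)/m\big),\qquad\psi(\zeta)=\zeta+\int\frac{\nu(dx)}{\zeta-x}.$$

Let $h_f$ be the polynomial part of the Laurent expansion of $2(f\circ\psi)'$ at infinity. The map $f\mapsto h_f$ is triangular, so it is a bijection from polynomials modulo constants onto polynomials. Write $h^{[k]}(x_1,\dots,x_k)$ for the divided difference of $h$ at $k$ points. Define

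$$\|h\|^2=\sum_{k\ge1}\frac1{2k}\int|h^{[k]}|^2d\nu^k,\tag{2.3}$$

and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product.

**Lemma 2.2.** *Assume (A-i).*

*(a) It holds that $\|L(f)-EL(f)-\sum_k(2k)^{-1}C_k(h_f^{[k]})\|_2\to0$.*

*(b) The centered $L(f)$ are jointly asymptotically normal, with $\mathrm{Cov}\{L(f),L(\tilde f)\}\to\langle h_f,h_{\tilde f}\rangle$. Each $C_k(a_k^\theta)$ is asymptotically normal.*

*(c) It holds that $E\{L(f)M_j\}=h_f(\lambda_j)+o(1)$ uniformly in $j$.*

*These statements remain true if the centering constant $\mathrm{tr}(\Sigma)/m$ is changed by $O(1/m)$.*

Lemma 2.2 is of a classical type; compare Bai and Silverstein (2004) and Kusalik, Mingo and Speicher (2007). We prove it because we need unbounded $p/n$.

It remains to show that polynomials exhaust all solutions of (2.1). Let $\mathcal H$ be the Hilbert space of sequences $g=(g_k)_{k\ge1}$ of real symmetric functions $g_k\in L^2(\nu^k)$ such that

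$$g_k(x,\cdot)-g_k(y,\cdot)=(x-y)g_{k+1}(x,y,\cdot)\ \text{ a.e.},\qquad\|g\|^2=\sum_k\frac1{2k}\int g_k^2\,d\nu^k<\infty.\tag{2.4}$$

A polynomial $h$ is identified with $(h^{[k]})\in\mathcal H$. We consider the following condition.

**(A-ii)** $q>1$ on the support of $\nu$, and $q'(x)\ne0$ at every real $x$ with $q(x)=1$.

This is a regularity condition of the kind used by Knowles and Yin (2017). Its first part holds when $\nu$ has finite support. Its second part excludes components of $D$ that touch. Both parts hold when $\nu$ is supported on an interval and has a density bounded below there.

**Lemma 2.3.** *Assume (A-ii). Then polynomials are dense in $\mathcal H$. For real $\theta\in D$, there is $K_\theta\in\mathcal H$, continuous in $\theta$, such that*

$$\langle g,K_\theta\rangle=\sum_k\int a_k^\theta g_k\,d\nu^k\qquad(g\in\mathcal H).$$

*For every polynomial $h$, it holds that $\langle h,K_\theta\rangle=h(\theta)$.*

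## 3. Largest Eigenvalue and the Asymptotic Distribution of the Likelihood Ratio

In this section, we compare $\lambda$ with a second spectrum $\lambda'$. We assume the following condition.

**(A-iii)** $\sum_j|\lambda_j'-\lambda_j|=O(1)$. Whenever $\lambda_j'\ne\lambda_j$, both values are at least $\exp(-m^{1/3})$, and the segment joining them lies in a fixed compact subset of $D$.

This covers changes of order one in finitely many spikes, small changes in many noise eigenvalues, and combinations of the two. Our first result does not need (A-ii).

**Theorem 3.1.** *Under (A-i) and (A-iii), $P_\lambda$ and $P_{\lambda'}$ are mutually contiguous.*

For the largest eigenvalue, (A-i) can be dropped as well. Given noise eigenvalues $\lambda_2\ge\dots\ge\lambda_p$ with $\lambda_2>0$, define $\lambda_*>\lambda_2$ by

$$\frac1m\sum_{j\ge2}\frac{\lambda_j^2}{(\lambda_*-\lambda_j)^2}=1.$$

**Corollary 3.1.** *Let $p$ and the noise eigenvalues depend arbitrarily on $n$. Suppose that $\lambda$ and $\lambda'$ differ only in the largest eigenvalue and that, for some fixed $\varepsilon>0$,*

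$$\max(\lambda_2,\varepsilon\lambda_*)\le\lambda_1,\ \lambda_1'\le(1-\varepsilon)\lambda_*.$$

*Then $P_\lambda$ and $P_{\lambda'}$ are mutually contiguous. If $\lambda_1'/\lambda_1$ stays away from $1$, no estimator based on $S$ is ratio-consistent for the largest eigenvalue at both spectra, uniformly over the eigenvectors.*

**Remark 3.1.** With $\tau^2=m^{-1}\sum_{j\ge2}\lambda_j^2$, we have $\tau\le\lambda_*\le\lambda_2+\tau$. Hence the condition of Ishii et al. (2014) implies $\lambda_1/\lambda_*\to\infty$. Corollary 3.1 gives a limit that no refinement of the NR estimator can pass.

Now let $h_1,h_2,\dots$ be the orthonormal polynomials for (2.3), and choose $f_i$ with $h_{f_i}=h_i$. Put

$$U_i=L(f_i)-E_\lambda L(f_i),\qquad t_i=\frac12\sum_j\int_{\lambda_j}^{\lambda_j'}h_i(x)\,dx,$$

where $L$ uses the centering constant of $\lambda$. Define

$$\sigma_n^2=\sum_{i\ge1}t_i^2=\sup_h\frac{\big(\sum_j\int_{\lambda_j}^{\lambda_j'}h(x)\,dx\big)^2}{4\|h\|^2},\tag{3.1}$$

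where the supremum is over nonzero polynomials. The following is our main result.

**Theorem 3.2.** *Assume (A-i) to (A-iii). Then $\sigma_n$ is bounded. If $d_n\to\infty$ sufficiently slowly, it holds under $P_\lambda$ that*

$$\log\frac{dP_{\lambda'}}{dP_\lambda}=\sum_{i=1}^{d_n}t_iU_i-\frac{\sigma_n^2}2+o_P(1).\tag{3.2}$$

*If $\sigma_n\to\sigma$, the left-hand side converges in distribution to $N(-\sigma^2/2,\sigma^2)$.*

**Corollary 3.2.** *Assume (A-i) to (A-iii) and $\sigma_n\to\sigma>0$. Among all tests of $\lambda$ against $\lambda'$ that are based on the sample eigenvalues and have asymptotic level $\alpha$, the largest asymptotic power is*

$$\Phi\{\sigma-\Phi^{-1}(1-\alpha)\},$$

*where $\Phi$ is the standard normal distribution function. It is attained by a linear spectral statistic. The same bound holds for tests based on $S$ when level and power are taken in the worst case over the eigenvectors.*

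For finitely many spikes, we obtain a complete classification.

**Theorem 3.3.** *Assume (A-i) and (A-ii). Suppose that $\lambda$ and $\lambda'$ agree except in $r$ coordinates, where they take fixed positive values $\theta_1,\dots,\theta_r$ and $\theta_1',\dots,\theta_r'$. Suppose that the two lists have no value in common.*

*(a) If all these values lie in $D$, and each component of $D$ contains equally many from each list, then the distributions are mutually contiguous and Theorem 3.2 applies.*

*(b) Otherwise, there is a test based on a linear spectral statistic whose two error probabilities tend to zero.*

**Remark 3.2.** Corollary 3.2 gives a power envelope: the optimal statistic depends on the two spectra. We do not prove (3.2) when (A-ii) fails or when the data are non-Gaussian.

## 4. EXAMPLES

First, let $\Sigma=I_p$ with $p/m\to\gamma\in(0,\infty)$, and move one eigenvalue from $1$ to $\theta\in(1,1+\sqrt\gamma)$. Then $\nu=\gamma\delta_1$ and $h_i(x)=(2i/\gamma^i)^{1/2}(x-1)^{i-1}$. From (3.1),

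$$\sigma^2=-\tfrac12\log\{1-(\theta-1)^2/\gamma\}.$$

This agrees with Onatski et al. (2013).

Next, consider HDLSS noise of any shape, scaled so that $\sum_{j\ge2}\lambda_j^2=m$. Assume $\lambda_2\to0$ and $\log p\le m^{1/3}$. Then $\nu=\delta_0$. For testing $\lambda_1=\lambda_2$ against $\lambda_1=\theta\in(0,1)$, we have $\sigma^2=-\frac12\log(1-\theta^2)$. At level $0.05$, the largest asymptotic powers are about $0.10$, $0.23$ and $0.40$ for $\theta=0.5$, $0.9$ and $0.99$.

Finally, let $\nu=b\delta_0+c\delta_1$ with $b,c>0$. This describes about $cm$ moderate eigenvalues on top of HDLSS noise. The minimum of $q$ on $(0,1)$ is $(b^{1/3}+c^{1/3})^3$, so (A-ii) holds unless $b^{1/3}+c^{1/3}=1$. If the sum exceeds $1$, then $D$ is connected, and moving one eigenvalue from near $0$ to $1$ cannot be detected consistently. If the sum is less than $1$, it can.

## Appendix

**Proof of Theorem 2.1.** For a real symmetric matrix $T$, put $V_x=iT(I-ixT)^{-1}$. Gaussian integration gives

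$$E\big(Y_je^{i\lambda_jz_j^TTz_j/2}\big)=\lambda_jV_{\lambda_j}\,E\big(e^{i\lambda_jz_j^TTz_j/2}\big).$$

By independence,

$$E\big(M_Ae^{i\,\mathrm{tr}(TW)/2}\big)=\mathrm{tr}\Big(\prod_{j\in A}V_{\lambda_j}\Big)E\big(e^{i\,\mathrm{tr}(TW)/2}\big).$$

The matrices $V_x$ commute and satisfy $V_x-V_y=(x-y)V_xV_y$. Both claims follow from uniqueness of Fourier transforms. □

**Proof of Lemma 2.1.** The $Y_j$ are independent and centered, so terms with different index sets are uncorrelated. Also $E(Y_j)_{ab}(Y_j)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. For a permutation $\pi$, let

$$G(\pi)=E\{\mathrm{tr}(Y_1\cdots Y_k)\,\mathrm{tr}(Y_{\pi(1)}\cdots Y_{\pi(k)})\}\ge0.$$

The first trace defines a perfect matching of its $2k$ index positions. A choice of $\pi$, together with one of the two covariance terms for each factor, defines a second matching. Its contribution is $m^c$, where $c$ is the number of cycles in the union of the two matchings.

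Each second matching arises from at most $2k$ choices, corresponding to the rotations and reflections of a cycle. The sum of $m^c$ over all perfect matchings is $E|z_1|^{2k}=m(m+2)\cdots(m+2k-2)$. Hence $\sum_\pi G(\pi)\le2km^ke^{k^2/m}$, and the Cauchy–Schwarz inequality gives the result.

For later use, note that $c=k$ only when the matchings coincide. Thus, under (A-i), $EC_k(a)^2$ converges for continuous $a$, and the limit is $2k\int a^2d\nu^k$ when $a$ is symmetric. □

**Proof of Theorem 2.2.** Define $w_n$ in the same way as $w$, with $\nu_n$ and $\lambda_j$ in place of $\nu$ and $\theta$. The numbers $\pi_l=w_n(\lambda_l)\lambda_l^2/m$ sum to one and are at most $C/m$.

Put $R_n=\lfloor m^{2/5}\rfloor$. Draw $l_1,\dots,l_{R_n}$ successively without replacement from the indices other than $j$, with probabilities proportional to $\pi_l$. Iterating (2.1) gives

$$M_j=\sum_{k=1}^{R_n}M_{\{l_1,\dots,l_k\}}\prod_{r<k}(\lambda_j-\lambda_{l_r})+M_{\{j,l_1,\dots,l_{R_n}\}}\prod_{r\le R_n}(\lambda_j-\lambda_{l_r}).$$

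We average this identity over the draws. For $k\le R_n$, an allowed tuple has probability $\prod_{r\le k}\pi_{l_r}$ multiplied by a factor in $[1,e^{Ck^2/m}]$.

The $k$th term therefore becomes $E\{C_k(a_{k,n})\mid W\}$ for an array $a_{k,n}$. Fix $q_0\in(1,q_\eta)$. By Lemma 2.1 and the analogue of (2.2) for $\nu_n$, we have $\|C_k(a_{k,n})\|_2^2\le Ckq_0^{-k}$ for all large $n$ and all $k\le R_n$. For fixed $k$, Lemma 2.1 also gives $\|C_k(a_{k,n})-C_k(a_k^\theta)\|_2\to0$.

The last term is the conditional expectation of a cycle statistic of length $R_n+1$ whose first index is fixed at $j$. By Lemma 2.1, its squared norm is at most $CR_nm\lambda_j^{-2}q_0^{-R_n}$. This tends to zero because $\lambda_j\ge\exp(-m^{1/3})$. □

**Proof of Lemma 2.2.** Let $Z=[z_1,\dots,z_p]$ and $\Lambda=\mathrm{diag}(\lambda_j)$. Then $L(f)=\mathrm{tr}f(X)$ with $X=m^{-1}{:}Z\Lambda Z^T{:}$, where colons denote the Wick product.

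In $\mathrm{tr}(X^d)$, the $2d$ Gaussian factors lie on a circle. They are joined alternately by $\Lambda$-links and identity links. Wick's formula expresses the trace as a sum over partial pairings of these factors, with no pair inside a single $X$. A closed loop of identity links contributes $m$. A closed loop of $\Lambda$-links contributes $\mathrm{tr}(\Lambda^e)$ with $e\ge2$, which is $O(m)$.

Suppose that $2k>0$ factors are unpaired. Their coefficient tensor is a tensor product of $k$ copies of $I_m$ and $k$ positive powers of $\Lambda$. Each has squared Frobenius norm $O(m)$, so the Wick product has $L^2$ norm $O(m^k)$. If there are $c$ closed loops, the whole term has norm $O(m^{c-d+k})$.

The pairs form a ribbon graph with one vertex and $d-k$ edges, possibly twisted. By Euler's formula it has at most $d-k+1$ faces, with equality only when it is planar. The closed loops are the faces without unpaired factors. Hence a term is $O(1/m)$ unless the pairing is planar and all unpaired factors lie in one face.

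In the surviving terms, each stretch between consecutive unpaired factors is completely paired without crossings. Give each identity link the formal weight $1/z$. Let $v$ be the generating series for a stretch that begins with an identity link. Decomposition by outermost pairs shows that a stretch beginning with a $\Lambda$-link contributes $\Lambda(I-v\Lambda)^{-1}$, and that

$$v=\Big(z-\int\frac v{1-xv}\,\nu_n(dx)\Big)^{-1}.$$

Thus, in the limit, $\zeta=1/v$ satisfies $z=\psi(\zeta)$.

Repeated population indices among the unpaired factors contribute $O(m^{-1/2})$ in $L^2$, by the same tensor bound and $m^{-2}\sum_j\lambda_j^4=O(1/m)$. For distinct indices, the Wick product is a product of $Y_j$'s. Counting cyclic arrangements of the stretches gives

$$\sum_{d\ge1}\frac{\mathrm{tr}X^d-E\,\mathrm{tr}X^d}{d\,z^d}=\sum_{k\ge1}\frac1kC_k\Big(\prod_{r=1}^k\frac1{\zeta-x_r}\Big)+o(1)$$

in $L^2$, for each coefficient of the formal series in $1/z$. The product on the right is the divided difference of $x\mapsto1/(\zeta-x)$. Multiplying by $f'(z)$, taking the coefficient of $1/z$ and substituting $z=\psi(\zeta)$ proves (a).

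A joint cumulant of order $r\ge3$ is a sum over connected complete pairings with $r$ vertices. Euler's formula bounds it by $O(m^{2-r})$. The same holds for $C_k(a_k^\theta)$ after repeated indices are restored inside the Wick product, since $a_k^\theta$ is a product of bounded functions of one variable. The covariances follow from (a) and the proof of Lemma 2.1. This proves (b).

The terms with $k=1$ sum exactly to $C_1(a_n)$, where $a_n$ is a polynomial of bounded degree whose coefficients converge to those of $h_f/2$. The other terms are orthogonal to $\mathrm{tr}(Y_j)$. Since $E\{C_1(a_n)\mathrm{tr}(Y_j)/\lambda_j\}=2a_n(\lambda_j)$, we obtain (c). Finally, changing the centering by $O(1/m)$ changes the coefficients of $f$ by $O(1/m)$. □

**Proof of Lemma 2.3.** *Step 1. Every $g\in\mathcal H$ is the sequence of divided differences of an analytic function on $D$.*

Consider the Newton polynomials

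$$N_R(\theta;x_1,\dots,x_R)=\sum_{k\le R}g_k(x_1,\dots,x_k)\prod_{r<k}(\theta-x_r).$$

By (2.4), they are unchanged when adjacent nodes are exchanged. Hence they are symmetric in the nodes.

Call a bounded $\nu$-probability density $w$ admissible at $\theta\in\mathbb C$ if $\int|\theta-x|^2w^2d\nu<1$. This is an open condition on $\theta$. For each $\theta\in D$, the density proportional to $(|\theta-x|^2+\eta^2)^{-1}$ is admissible when $\eta$ is small.

Draw the nodes independently from an admissible density. By the Cauchy–Schwarz inequality, the expectation of the $k$th term is at most $C\|g\|\sqrt k\,\rho^k$ in modulus, with $\rho<1$, locally uniformly in $\theta$. Thus $h_g(\theta)=\lim_REN_R(\theta)$ exists and is analytic.

The limit does not depend on the density. Indeed, use $R$ nodes from each of two admissible densities. By symmetry, either group may be placed first, and the terms with $k>R$ have total expectation tending to zero. So $h_g$ is defined on all of $D$, and

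$$\sup_B|h_g|\le C_B\|g\|\quad\text{for compact }B\subset D.\tag{A.1}$$

For real $\theta$, we have $h_g(\theta)=\sum_k\int a_k^\theta g_k\,d\nu^k$. For a polynomial, Newton's formula returns that polynomial. Riesz's theorem, (A.1) and Cauchy's estimate now give all the claims about $K_\theta$.

For almost every $x$, the sequence $g^x=(g_{k+1}(x,\cdot))_{k\ge1}$ belongs to $\mathcal H$. Inserting the fixed node $x$ first or last gives

$$h_g(\theta)=g_1(x)+(\theta-x)h_{g^x}(\theta),\qquad\theta\in D.$$

The support of $\nu$ lies in $D$. Therefore $g_1(x)=h_g(x)$ and $h_{g^x}=h_g^{[2]}(x,\cdot)$. By induction, $g_k=h_g^{[k]}$ almost everywhere for every $k$.

*Step 2. Comparison with the area integral.*

Off the real axis, $q$ has a nonzero vertical derivative and decreases with $|\mathrm{Im}\,\theta|$. By (A-ii), $D$ is therefore a finite union of analytic Jordan domains with disjoint closures. Each component meets the real axis in an interval, and the complement of $\overline D$ is connected.

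For $r<1$ close to $1$, the smooth contour $\Gamma_r=\{q=1/r\}$ lies in $D$ and surrounds the support of $\nu$. For $h$ analytic on $D$, put

$$J_r(h)=\sum_{k\ge1}r^k\int|h^{[k]}|^2d\nu^k,\qquad q(\zeta,\xi)=\int\frac{\nu(dx)}{(\zeta-x)(\bar\xi-x)}.$$

Take $r<r'<1$. Cauchy's formula for divided differences and a geometric series give

$$J_r(h)=\frac1{4\pi^2}\oint_{\xi\in\Gamma_r}\oint_{\zeta\in\Gamma_{r'}}\frac{h(\zeta)\overline{h(\xi)}}{1-rq(\zeta,\xi)}\,d\zeta\,d\bar\xi.$$

For $\zeta,\xi\in\partial D$, the functions $1/(\zeta-x)$ and $1/(\xi-x)$ have unit norm in $L^2(\nu)$. Hence $q(\zeta,\xi)=1$ only if $\zeta=\xi$. This root is simple because $\nabla q\ne0$ on $\partial D$. By compactness, there are $\delta>0$ and $r_0\in((1+\delta)^{-1},1)$ with the following property. For $r\in[r_0,1)$ and $\xi\in\Gamma_r$, the only zero of the denominator in $\{|q(\zeta)-1|\le\delta\}$ is the simple zero $\zeta=\xi$.

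Move the $\zeta$-contour to $B=\{q=1+\delta\}$ and take the residue. Uniformly in $r\in[r_0,1)$, we obtain

$$J_r(h)=\frac1{\pi r}\int_{\Gamma_r}\frac{|h|^2}{|\nabla q|}\,ds+O\Big(\sup_B|h|\;\|h\|_{L^2(\Gamma_r)}\Big).$$

Thus $J_r(h)+\sup_B|h|^2$ is comparable to $\|h\|_{L^2(\Gamma_r)}^2+\sup_B|h|^2$.

Now $\|h\|^2=\frac12\int_0^1J_r(h)\,dr/r$, and $J_r(h)/r$ is nondecreasing. Integrate the comparison over $[r_0,1)$, and use the coarea formula, the maximum principle and (A.1). We find that $h_g\in L^2(D)$ for every $g\in\mathcal H$, and that

$$\|h\|^2\le C\int_D|h|^2\,dA\quad\text{for every analytic }h\text{ on }D,\tag{A.2}$$

where $dA$ is area measure.

Functions analytic near $\overline D$ are dense among the analytic functions in $L^2(D)$, as one sees by mapping each component to a disc. By Runge's theorem, polynomials are dense as well. Since $h_g(\bar\theta)=\overline{h_g(\theta)}$, the approximating polynomials can be taken real. Then (A.2) gives density in $\mathcal H$. □

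In the remaining proofs, put $\Delta_j=\lambda_j'-\lambda_j$ and $\lambda(s)=\lambda+s\Delta$ for $0\le s\le1$. Write $P_s$, $E_s$ and $M_j^{(s)}$ for the corresponding objects. Under (A-iii), the density $\phi_s=dP_s/dP_0$ is positive and smooth in $s$, since it is a conditional expectation of a Gaussian likelihood ratio. We have

$$\partial_s\log\phi_s=\frac12\sum_j\Delta_jM_j^{(s)}.\tag{A.3}$$

For any sequence $s_n$, the spectra $\lambda(s_n)$ satisfy (A-i) with the same $\nu$. By passing to subsequences, the limits in Section 2 therefore hold uniformly in $s$ and in the indices with $\Delta_j\ne0$.

**Proof of Theorem 3.1.** Let $B_n$ be events determined by $W$, and put $u_n(s)=P_s(B_n)$. For a standard normal variable $\xi$ and an event $B$ of probability $u$, we have $|E(\xi1_B)|\le u\sqrt{2\log(1/u)}$.

Apply Theorem 2.2 to (A.3). Each cycle statistic is asymptotically normal, and the limiting standard deviations are summable by (2.2) and Lemma 2.1. Hence, uniformly in $s$,

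$$|u_n'(s)|\le Cu_n(s)\sqrt{\log\{1/u_n(s)\}}+o(1).$$

The $u_n$ are uniformly Lipschitz, and every uniform limit $u$ satisfies this inequality almost everywhere without the error term. Since $\int_0 du/\{u\sqrt{\log(1/u)}\}=\infty$, a limit that vanishes at one point vanishes identically. Thus $P_0(B_n)\to0$ if and only if $P_1(B_n)\to0$. □

**Proof of Corollary 3.1.** Rescale so that $\lambda_*=1$. Then $\varepsilon^2\le m^{-1}\sum_{j\ge2}\lambda_j^2\le1$. Every subsequence has a further subsequence along which $\nu_n$, $\lambda_1$, $\lambda_1'$ and $\lambda_2$ converge.

The limit measure is supported in $[0,\lim\lambda_2]$ and satisfies $q(1)=1$. Hence $[\lim\lambda_2,1)\subset D$, and Theorem 3.1 applies. This proves contiguity.

Now draw the eigenvector matrix from Haar measure. The conditional distribution of $S$ given its eigenvalues is then the same for both spectra, so the two distributions of $S$ are contiguous. An estimator that is ratio-consistent for $\lambda_1$ under the first is also ratio-consistent for $\lambda_1$ under the second. It therefore cannot be ratio-consistent for $\lambda_1'$. □

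**Proof of Theorem 3.2.** *Step 1. The score is asymptotically a linear spectral statistic.*

Let $Z_n$ be functions of $W$ with $\|Z_n\|_2\le1$. By Lemma 2.1 and a diagonal argument, every subsequence has a further subsequence along which

$$E\{Z_nC_k(a)\}\to\int ag_k\,d\nu^k$$

for all $k$ and all continuous $a$, for some $g_k\in L^2(\nu^k)$. Orthogonality for different $k$ gives $\sum_k(2k)^{-1}\int g_k^2d\nu^k\le1$.

We have

$$E\{Z_nC_k(a)\}=\sum_{\mathrm{distinct}}a(\lambda_{j_1},\dots,\lambda_{j_k})\,E\big(Z_nM_{\{j_1,\dots,j_k\}}\big)\prod_r\frac{\lambda_{j_r}^2}m.$$

By Theorem 2.1, $g_k$ is symmetric. Next, multiply (2.1) by $Z_n$, by a continuous function of the $k+1$ eigenvalues and by their weights $\lambda_j^2/m$. Sum over distinct indices and take expectations. On the left-hand side, one index can be summed out. Omitting the other $k$ indices from this sum changes the coefficient array by $O(1/m)$, which is negligible by Lemma 2.1. In the limit we obtain (2.4). Thus $g\in\mathcal H$ and $\|g\|\le1$.

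Let $\lambda_j\to\theta$ be as in Theorem 2.2. By that theorem and Lemmas 2.2 and 2.3,

$$E\big[Z_n\{M_j-L(f)+EL(f)\}\big]\to\langle g,K_\theta-h_f\rangle.$$

The expression in braces is itself a function of $W$. Taking $Z_n$ proportional to it gives

$$\limsup_n\|M_j-L(f)+EL(f)\|_2\le\|K_\theta-h_f\|.\tag{A.4}$$

By Lemma 2.3, $K_\theta=\sum_ih_i(\theta)h_i$. Let $\delta_d^2$ be the supremum of $\sum_{i>d}h_i(\theta)^2$ over the real points of the compact set in (A-iii). By Dini's theorem, $\delta_d\to0$. It follows that $\sigma_n$ is bounded and $\sum_{i>d}t_i^2\le C\delta_d^2$.

*Step 2. Integration of the score.*

Put $t_i(s)=\frac12\sum_j\int_{\lambda_j}^{\lambda_j(s)}h_i(x)\,dx$. By (A.3) and Lemma 2.2(c), $E_sU_i=t_i(s)+o(1)$ uniformly in $s$. For fixed $d$, define

$$\ell_s=\sum_{i\le d}\{t_i(s)U_i-t_i(s)^2/2\},\qquad e_s=\partial_s\log\phi_s-\partial_s\ell_s.$$

Applying (A.4) at $\lambda(s)$ gives

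$$\limsup_n\sup_s(E_se_s^2)^{1/2}\le C\delta_d.$$

Under $P_0$, the covariance matrix of $(U_1,\dots,U_d)$ tends to the identity. Also $\sum_it_i'(s)^2\le C$. Therefore

$$\limsup_nE_0\sup_s|\ell_s|\le\limsup_n\int_0^1E_0|\partial_s\ell_s|\,ds\le C,$$

with $C$ independent of $d$. The event $B=\{\sup_s|\ell_s|\le R\}$ thus has $P_0$-probability at least $1-C/R-o(1)$.

Since $\partial_s(e^{-\ell_s}\phi_s)=e^{-\ell_s}e_s\phi_s$, we obtain

$$E_0\big\{1_B|e^{-\ell_1}\phi_1-1|\big\}\le e^R\int_0^1E_s|e_s|\,ds\le Ce^R\delta_d+o(1).$$

Let $n$, then $d$, then $R$ tend to infinity. A diagonal argument gives (3.2). The normal limit follows from Lemma 2.2(b). □

**Proof of Corollary 3.2.** The first two claims follow from Theorem 3.2, Le Cam's third lemma and the Neyman–Pearson lemma. For the last claim, average a test over orthogonal conjugations of $S$. The resulting test depends only on the eigenvalues. Its level is at most the largest level of the original test, and its power is at least the smallest power. □

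**Proof of Theorem 3.3.** In case (a), reorder the second list so that $\theta_i$ and $\theta_i'$ lie in the same component. Then (A-iii) holds for large $n$.

In case (b), let $H$ be a real polynomial and choose $f$ with $h_f=H'$. By Lemma 2.2, integrated along $\lambda(s)$, the difference between the two means of $L(f)$ tends to

$$b(H)=\frac12\sum_i\{H(\theta_i')-H(\theta_i)\}.$$

Both variances tend to $\|H'\|^2$. By Chebyshev's inequality and a diagonal argument, it suffices to show that $|b(H)|/\|H'\|$ is unbounded. By Runge's theorem and (A.2), we may use any $H$ that is analytic near $\overline D$ and near the spikes and is real on the real axis.

Suppose that a spike lies outside $\overline D$, or that all spikes lie in $D$ and the counts in some component differ. Take $H=1$ near that spike or closed component, and $H=0$ near the rest. Then $b(H)\ne0$ and $\|H'\|=0$.

In the remaining case, a spike $\theta$ lies on the boundary of a component. Let $\theta_\varepsilon$ be the real point outside that component at distance $\varepsilon$ from $\theta$. Take $H(\zeta)=\log\{\pm(\theta_\varepsilon-\zeta)\}$ near the closed component, with the sign that makes it real there on the real axis, and $H=0$ near the rest. Then $|b(H)|$ is of order $\log(1/\varepsilon)$, while (A.2) gives $\|H'\|^2=O\{\log(1/\varepsilon)\}$. The ratio is again unbounded. □
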